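\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,enumerate}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}_d}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\X}{\bm{X}}
\newcommand{\Lam}{\mathbf{\Lambda}}
\newcommand{\Gam}{\mathbf{\Gamma}}
\newcommand{\Zs}{Z^{\sharp}}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}{Remark}[section]

\title{Cover Fusion: Exact Fusion at the $C$th Root\\ of the Rejection Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
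\maketitle

\begin{abstract}
\emph{Fusion} methods turn draws from $C$ \emph{sub-posteriors} on $\R^d$ into draws from the density proportional to their product, with no distributional approximation. The Fusion measure of Chan, Pollock, Johansen and Roberts gives exact draws by rejection, but its acceptance probability $\alpha$ is exponentially small in $C$, even for identical Gaussian sub-posteriors. Under the same assumptions, we construct a Fusion measure whose Radon--Nikod\'ym derivative with respect to its proposal varies by a factor of at most $81/64$. We sample it exactly using an expected $O(C(3^d/\alpha)^{1/C})$ sub-posterior draws in place of $C/\alpha$. The sub-posteriors may be multimodal, heavy-tailed and in conflict. In each fixed dimension, the number of draws is optimal up to a constant factor on \emph{every} input. When evaluation points are also counted, the cost after a local set-up is worst-case optimal up to logarithmic factors. We also give an example in which every binary divide-and-conquer hierarchy of Fusion rejection samplers needs $e^{\Omega(\sqrt C)}$ draws, whereas our method needs $O(C^2)$.
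\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns exact simulation from a \emph{fusion density}
\begin{equation}\label{eq:f}
f(\x)=\frac1Z\prod_{c=1}^C f_c(\x),\qquad Z:=\int_{\R^d}\prod_{c=1}^C f_c(\x)\,d\x ,
\end{equation}
where the $C\ge2$ factors $f_c$, called \emph{sub-posteriors}, are probability densities on $\R^d$. Each factor is held by a separate core, which can draw from it and evaluate it up to an unknown constant. Products of this kind arise when a data set is split between machines, and when separate studies or expert opinions are pooled.

Most methods for \eqref{eq:f} are approximate. \emph{Consensus Monte Carlo} \cite{Scott} averages sub-posterior draws, while \cite{Neiswanger,WangDunson} multiply smoothed versions of the factors. The recent \emph{Product Monte Carlo} \cite{PMC} estimates expectations under $f$ by regression.

The \emph{Fusion} approach targets $f$ itself. \emph{Monte Carlo Fusion} \cite{MCF} starts one stochastic process from each sub-posterior, forces the processes to meet, and accepts or rejects the meeting point. \emph{Bayesian Fusion} \cite{BF} replaces rejection by sequential Monte Carlo (SMC). The work closest to ours is that of Chan, Pollock, Johansen and Roberts \cite{DCF}. Their Theorem~2.1 gives a preconditioned \emph{Fusion measure} which contains both earlier constructions, and their \emph{Divide-and-Conquer Fusion} applies it recursively along a tree. More recently, \emph{Approximate Bayesian Fusion} \cite{ABF} has reduced the cost of the weights in exchange for a controlled bias.

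Three difficulties remain: (i) the rejection samplers, which are the versions that return exact independent draws, can have cost exponential in $C$, and the SMC versions are exact only in the limit of many particles; (ii) a tree helps only if its partial products put enough mass where $f$ does; and (iii) these works leave open how much of the sensitivity to $C$, to dimension and to conflict is intrinsic.

We make two contributions. First, we strengthen \cite[Theorem~2.1]{DCF}. If its rejection sampler accepts with probability $\alpha$, then under the same assumptions we obtain an exact draw from an expected $O((3^d/\alpha)^{1/C})$ draws per core, with an absolute implied constant. We call the method \emph{Cover Fusion}. Second, we prove matching lower bounds, which determine the optimal number of draws on every input up to a factor depending only on $d$.

The $C$th root is a birthday effect: $n$ draws per core contain $n^C$ tuples. The same observation underlies mixture resampling \cite{Lindsten} and product-form estimators \cite{Kuntz}. In a discrete setting, the collision scale governs exact sampling from a power of a distribution using samples alone \cite{Powering}. On $\R^d$, we use the draws to locate the regions where $f$ may be large, and truncate $f$ elsewhere, in the spirit of \cite{Ionides}. Locally we use piecewise exponential envelopes, as in \cite{GilksWild}. Rejection bounds learned from samples appear in \cite{Caffo,Erraqabi}, with guarantees that are asymptotic or hold with high probability. The main issue for us is that an important region can always be missed. We remove the resulting bias exactly, by means of a Bernoulli race \cite{Dughmi} between two independent truncations and a Bernoulli factory \cite{NacuPeres,Huber}. For an earlier use of such factories in exact sampling, see \cite{FlegalHerbei}.

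Section~\ref{sec:cover} states the main theorem and develops the method. Section~\ref{sec:lower} gives the lower bounds, Section~\ref{sec:examples} treats two examples, and Section~\ref{sec:conclusion} discusses limitations. Proofs are in the appendices.

\section{A covering approach to Fusion}\label{sec:cover}

We write $\N(\cdot\,|\,\bm a,\mathbf\Sigma)$ for a Gaussian density, and $g(Q):=\int_Qg$ for a function $g$ and a set $Q$. The following condition is in force throughout.

\begin{condition}\label{cond}
Each $f_c$ is strictly positive and twice continuously differentiable. We are given positive definite matrices $\Lam_c$ and constants $\Phi_c<0$ such that
\begin{equation}\label{eq:phi}
\phi_c(\x):=\frac{\Tr(\Lam_c\nabla^2f_c(\x))}{2f_c(\x)}\ge\Phi_c\qquad\text{for all }\x\in\R^d .
\end{equation}
\end{condition}

This is the function $\phi_c$ of \cite{DCF}, written in terms of $f_c$ rather than $\log f_c$. It is bounded below whenever $\nabla^2\log f_c$ is.

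Core $c$ holds an unknown positive multiple $q_c$ of $f_c$. A \emph{draw} returns an independent $\X\sim f_c$, for a chosen $c$, together with $q_c(\X)$. A \emph{probe} at a chosen point $\y$ returns $q_c(\y)$ and $\nabla\log q_c(\y)$ for every $c$. As in \cite[Proposition~2.2]{DCF}, local curvature bounds are available: for any bounded cube, each core reports on request a positive upper bound for $\|\nabla^2\log f_c\|$ on that cube. These bounds are part of the input. Real arithmetic and uniform random variables are taken to be exact.

We first recall the result to be improved. Fix $T>0$ and let $\Lam:=(\sum_c\Lam_c^{-1})^{-1}$. Draw $\x^{(c)}\sim f_c$ independently, put $\tilde\x:=\Lam\sum_c\Lam_c^{-1}\x^{(c)}$, and draw $\y\sim\N(\tilde\x,T\Lam)$. Join each $\x^{(c)}$ to $\y$ by an independent Brownian bridge $\X^{(c)}$ on $[0,T]$ with covariance $\Lam_c$. Accept $\y$ with probability
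\begin{equation}\label{eq:old}
\rho_0\prod_{c=1}^C e^{-\int_0^T(\phi_c(\X^{(c)}_t)-\Phi_c)\,dt},\qquad
\rho_0:=\exp\Big\{-\sum_{c=1}^C\frac{(\tilde\x-\x^{(c)})^{\top}\Lam_c^{-1}(\tilde\x-\x^{(c)})}{2T}\Big\}.
\end{equation}
By \cite[Theorem~2.1]{DCF}, an accepted point has density $f$. Let $\alpha_T$ be the mean of \eqref{eq:old}, and let $\alpha:=\sup_T\alpha_T$. With the best $T$, this sampler uses $C/\alpha$ draws on average.

To describe the optimal cost we need a measure of overlap. Let $J_\nu$ be the Bessel function of order $\nu=d/2-1$, let $j$ be its first positive zero, and put
\[
\psi(r):=\Gamma(\nu+1)(2/r)^{\nu}J_\nu(r),\qquad
\kappa_d:=\int_{\|\z\|\le j}\psi(\|\z\|)\,d\z,\qquad
r_d:=\frac{\operatorname{vol}\{\|\z\|\le j\}}{\kappa_d}.
\]
For example, $\psi=\cos$ when $d=1$. With $\Gam_c:=-2\Phi_c\Lam_c^{-1}$ and $\Gam:=\sum_c\Gam_c$, define
\[
E_c:=\{\x:\x^\top\Gam_c\x\le j^2\},\qquad v_c:=\frac{\kappa_d}{\sqrt{\det\Gam_c}},\qquad v:=\frac{\kappa_d}{\sqrt{\det\Gam}},
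\]
and
\[
Z_*:=\frac{v}{\prod_cv_c},\qquad
Z_T:=e^{-T\sum_c\Phi_c}\int\prod_{c=1}^C\N(\y\,|\,\bm0,T\Lam_c)\,d\y .
\]
Finally, let $\Zs:=\min\{\min_TZ_T,\ r_dC^{d/2}Z_*\}$. These constants are explicit functions of the $\Lam_c$ and $\Phi_c$. We call $\omega:=Z/Z_*$ the \emph{overlap} of the sub-posteriors. Our starting point is that the product can have mass only near places which all the cores visit.

\begin{proposition}\label{prop:local}
We have $\alpha_T=Z/Z_T$. Moreover, for every convex set $Q\subseteq\R^d$,
\begin{equation}\label{eq:local}
\int_Q\prod_{c=1}^Cf_c\ \le\ \Zs\prod_{c=1}^Cf_c(Q+E_c).
\end{equation}
In particular $Z\le\Zs$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:local}.\end{proof}

The cost of our method is governed by
\begin{equation}\label{eq:theta}
\theta:=\Big(\frac{3^d\Zs}{Z}\Big)^{1/C}=\min\Big\{\frac{3^d}{\alpha},\ \frac{3^dr_dC^{d/2}}{\omega}\Big\}^{1/C}\ \ge 1,
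\end{equation}
which need not be known to the user. We choose the unit of length so that every $E_c\subseteq[-1,1]^d$. This changes none of $\alpha$, $\omega$ and $\theta$.

In Sections~\ref{sec:proposal} and~\ref{sec:correction} we construct a \emph{proposal measure} $\mathbb P$ on $\R^d$ and a function $\rho$. Our \emph{Fusion measure} $\mathbb F$ is defined by
\[
\frac{d\mathbb F}{d\mathbb P}(\y)\propto\frac1{\rho(\y)} .
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $K$ such that, under Condition~\ref{cond}, the following hold.
\begin{enumerate}[(a)]
\item The measure $\mathbb F$ has density $f$, and $64/81\le\rho(\y)\le1$ for all $\y$.
\item Algorithm~\ref{alg:main} halts almost surely and its output has density exactly $f$. Its expected total number of draws is at most
\[
KC\theta\ \le\ KC\,(3^d/\alpha)^{1/C}.
\]
\item If all the reported curvature bounds are at most $L$, then the expected number of probes after the set-up in Step~1 is at most $K\,3^{d+1}\lceil\sqrt{dCL}\,\rceil^{d}\,\theta$.
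\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\subsection{Constructing the proposal measure}\label{sec:proposal}

Partition $\R^d$ into \emph{cells} $\z+[0,1)^d$ with $\z\in\mathbb Z^d$. For a cell $Q$, let $Q^+:=Q+[-1,1]^d$. This is a union of $3^d$ cells and contains every $Q+E_c$. Put $q:=\prod_cq_c$.

We begin with local envelopes. Let $g$ be $q$ or one of the $q_c$, and let $L_Q$ be the available bound for $\|\nabla^2\log g\|$ on $Q$. For $g=q$ this is the sum of the cores' bounds. Split $Q$ into cubes of side $1/m$, where $m=\lceil\sqrt{dL_Q}\rceil$. On each small cube, one probe at the centre gives the linear Taylor approximation of $\log g$, with error at most $L_Qd/(8m^2)\le1/8$. Adding $\pm1/8$ and exponentiating gives functions with
\begin{equation}\label{eq:env}
g/2\le\underline g\le g\le\overline g\le2g .
\end{equation}
They can be integrated over a cell, and sampled on a cell, in closed form. We compute them only on cells where they are needed.

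The unknown normalising constants are handled by a \emph{set-up} on each core, based on the reciprocal identity of \cite{GelfandDey}. Core $c$ takes three draws. Let $R_c$ be the smallest cube of cells which is centred on the cell of the first draw and contains the other two. Rescale $q_c$, and the envelopes with it, so that $\underline q_c(R_c)=1$. To flip \emph{coin $c$}, draw $\X\sim f_c$ and declare heads with probability $\mathbf 1_{R_c}(\X)\underline q_c(\X)/q_c(\X)$. We write $p_c$ for the unknown probability of heads.

With this scaling, define for each cell
\[
W(Q):=\overline q(Q),\qquad\mu(Q):=3^{-d}\underline q_1(Q^+),\qquad G(Q):=W(Q)/\mu(Q).
\]
A \emph{cover} consists of a finite set $A$ of cells and a level $\gamma>0$. Its \emph{size} is $B:=\gamma+W(A)$, where $W(A):=\sum_{Q\in A}W(Q)$. Its \emph{retention function} is given, for $\y$ in the cell $Q$, by
\[
h(\y):=\begin{cases}1,&Q\in A,\\ \min\{1,\gamma/G(Q)\},&Q\notin A.\end{cases}
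\]
We refer to a cover by its retention function, and put $\av h:=\int fh\in(0,1]$. Algorithm~\ref{alg:trial} is one trial of a rejection sampler for the truncated density $fh/\av h$. It uses exactly one draw, taken from $f_1$. Algorithm~\ref{alg:cover} generates a random cover, doubling its effort until a trial succeeds.

\begin{algorithm}[ht]
\caption{A trial for the cover $(A,\gamma)$.}\label{alg:trial}
\begin{enumerate}
\item With probability $\gamma/B$ do (a), and otherwise do (b).
\begin{enumerate}[(a)]
\item Draw $\X\sim f_1$ and choose $Q$ uniformly among the $3^d$ cells with $\X\in Q^+$. Continue with probability
$\mathbf 1\{Q\notin A\}\min\{1,G(Q)/\gamma\}\,\underline q_1(\X)/q_1(\X)$, and otherwise \textbf{fail}.
\item Flip coin 1. On tails, \textbf{fail}. On heads, choose $Q\in A$ with probability $W(Q)/W(A)$.
\end{enumerate}
\item Sample $\y$ from the density $\overline q\,\mathbf 1_Q/W(Q)$. With probability $q(\y)/\overline q(\y)$, \textbf{succeed} and return $\y$. Otherwise \textbf{fail}.
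\end{enumerate}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Generating a random cover.}\label{alg:cover}
For stages $n=1,2,4,8,\dots$, using fresh randomness at each stage:
\begin{enumerate}
\item For $c=1,\dots,C$, flip coin $c$ until the $n$th head. Let $N_c$ be the number of flips.
\item For $c=2,\dots,C$, take $N_c$ new draws from $f_c$. Let $A_n$ be the set of cells $Q$ for which $Q^+$ contains at least $C-1$ of these pooled draws.
\item Put $\gamma_n:=32\cdot3^d\Zs(4/n)^{C-1}$, and let $h_n$ be the cover $(A_n,\gamma_n)$.
\item Run $N_1$ trials for $h_n$. If any succeeds, discard the points and \textbf{output} $h:=h_n$.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:cover}
\begin{enumerate}[(a)]
\item After the set-up, $f_c=p_cq_c$. Averaging over the set-up, $\E[1/p_c]\le4$.
\item Given the set-up and a cover $h$ of size $B$, a trial succeeds with a point in $d\y$ with probability $p_1q(\y)h(\y)\,d\y/B$.
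\item Given the set-up, Algorithm~\ref{alg:cover} halts almost surely, and its output satisfies
\begin{equation}\label{eq:inverse}
\E[1/h(\y)]\le9/8\quad\text{for every }\y\in\R^d,\qquad\E[1/\av h]\le9/8 .
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:cover}.\end{proof}

Now generate one cover $h_0$, the \emph{reference}, and hold it fixed. Let $B_0$ be its size and put $b:=\av{h_0}$. A \emph{race} starts by generating a new cover $h$, the \emph{challenger}. It then runs independent trials until one succeeds. Each trial is for $h$ with probability $B/(B+B_0)$, and for $h_0$ otherwise. The cover whose trial succeeds is the \emph{winner}. We define $\mathbb P$ to be the law of the point returned by a race, given the set-up, the reference, and the event that the challenger wins.

\subsection{Exact correction of the proposal}\label{sec:correction}

By Proposition~\ref{prop:cover}(b), given $h$, a race ends with the following probabilities:
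\begin{equation}\label{eq:race}
\Pr(h\text{ wins with a point in }d\y)=\frac{f(\y)h(\y)\,d\y}{\av h+b},\qquad
\Pr(h_0\text{ wins})=\frac{b}{\av h+b}.
\end{equation}
Hence $\mathbb P$ has density proportional to $f\rho$, where, with expectations taken over $h$,
\begin{equation}\label{eq:rho}
\rho(\y):=\E\Big[\frac{h(\y)}{\av h+b}\Big]\Big/\E\Big[\frac1{\av h+b}\Big].
\end{equation}
We cannot evaluate $\rho$, but the races lost by the challenger give a coin for it. By \eqref{eq:race}, the law of a losing challenger is the law of $h$ reweighted by $1/(\av h+b)$. We therefore obtain a \emph{$\rho(\y)$-coin} by racing until the reference wins, and then declaring heads with probability $h(\y)$, where $h$ is the losing challenger.

To divide by $\rho$ we use \cite[Theorem~1]{Huber}. Given $a>1$ and $\epsilon\in(0,1)$, it provides an algorithm which turns independent flips of any $p$-coin with $ap\le1-\epsilon$ into a flip of an $ap$-coin, using at most $9.5a/\epsilon$ flips on average. Theorem~\ref{thm:main}(a) gives $2(1-\rho)<1/2$, so a $2(1-\rho(\y))$-coin costs at most $38$ flips of the $\rho(\y)$-coin on average. We then use the identity
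\begin{equation}\label{eq:series}
\frac1{2\rho}=\sum_{i\ge0}2^{-i-1}\big(2(1-\rho)\big)^i .
\end{equation}

\subsection{Methodology}

Algorithm~\ref{alg:main} collects these steps. Repeating Step~3 gives further independent draws from $f$.

\begin{algorithm}[ht]
\caption{Cover Fusion.}\label{alg:main}
\begin{enumerate}
\item \textbf{Set-up:} On each core, construct $R_c$ and rescale $q_c$.
\item \textbf{Reference:} Generate $h_0$ by Algorithm~\ref{alg:cover}.
\item \textbf{Repeat:}
\begin{enumerate}[(a)]
\item Run races until the challenger wins. Let $\y$ be its point.
\item Sample $M$ with $\Pr(M=i)=2^{-i-1}$ for $i\ge0$.
\item Using new races, flip $M$ independent $2(1-\rho(\y))$-coins. If none shows tails, \textbf{output} $\y$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

\begin{remark}\label{rem:setup}
The draws used in the set-up are included in Theorem~\ref{thm:main}(b). In the setting of part (c), the set-up also evaluates $q_c$ and its gradient at no more than $\lceil\sqrt{dL}\rceil^d$ points in each cell of $R_c$. This is done once, by core $c$ alone. Its cost reflects the spread of $f_c$ rather than any conflict, and has finite mean if $f_c$ has a finite $d$th moment. Any known finite union of cells with $f_c(R_c)\ge1/2$ may be used instead.
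\end{remark}

\begin{remark}
The proofs of parts (a) and (b) use smoothness only through \eqref{eq:env}, the bound $Z\le\Zs$, and the inequality $\int_Q\prod_cf_c\le\Zs\prod_cf_c(Q^+)$ for cells. Suppose instead that each $\log f_c$ is $\lambda$-Lipschitz in the supremum norm, with $\lambda$ known. Then $f_c\le e^\lambda f_c(Q)$ on a cell $Q$, so all three hold with $\Zs=e^{\lambda(C-1)}$ and piecewise constant envelopes. Exactness and the bound $KC(3^d\Zs/Z)^{1/C}$ therefore extend to such non-differentiable sub-posteriors.
\end{remark}

\section{Lower bounds for Fusion}\label{sec:lower}

We now consider arbitrary randomised algorithms which are given the $\Lam_c$ and $\Phi_c$. We require only that, on every input satisfying Condition~\ref{cond}, they halt almost surely after finitely many draws, probes and requests for curvature bounds.

\subsection{The number of draws}

The first bound holds on each input separately, and charges nothing for probes.

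\begin{theorem}\label{thm:lower}
Let $N$ be the total number of draws used by an algorithm.
\begin{enumerate}[(a)]
\item If on every input the algorithm returns $k$ independent points with density $f$, then on every input
\[
\E N\ge e^{-1}kC\,\omega^{-1/C}.
\]
\item If on every input the law of its output is within total variation distance $\delta\in(0,1/2)$ of $f$, then on every input $\E N\ge(\delta/\omega)^{1/C}\log\frac1{2\delta}$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

By \eqref{eq:theta}, the bound in Theorem~\ref{thm:main}(b) exceeds the bound in part (a), for $k=1$, by a factor of at most $eK(3^dr_dC^{d/2})^{1/C}$. This factor is bounded in terms of $d$, and it tends to the absolute constant $eK$ as $C\to\infty$. The optimal expected number of draws for $k$ exact samples is therefore
\[
\Theta_d\big(kC\,\omega^{-1/C}\big)
\]
on every input. In particular, the cost cannot be amortised over many exact samples.

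\begin{remark}
The SMC algorithms of \cite{BF,DCF} do not need the values of the $\Phi_c$, but an exact algorithm does. Indeed, multiplying all the $\Phi_c$ by $\lambda\to\infty$ preserves Condition~\ref{cond} and sends $\omega$ to $0$. By inequality \eqref{eq:pgf} in the proof, an algorithm which is exact for every $\lambda$ cannot halt.
\end{remark}

\subsection{The number of probes}

For fixed $d$ and $L$, Theorem~\ref{thm:main} bounds the expected number of draws and probes after the set-up by $O((C+C^{d/2})\theta)$. The first term is necessary by Theorem~\ref{thm:lower}. The second is necessary in the worst case, up to a logarithmic factor.

\begin{theorem}\label{thm:probes}
For each $d$ there are constants $L$ and $K_d$ with the following property. Let $\Lam_c=\mathbb I_d$ and $\Phi_c=-dL/2$, and let the integers $\ell\ge1$ and $C\ge2$ satisfy $C\ge d\log(12\ell C)$. Then there is an input with all curvature bounds equal to $L$ and with $\theta\le K_d\ell^d$, on which every exact algorithm uses an expected number of draws and probes of at least
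\[
\frac{\ell^d}6\left\lfloor\sqrt{\frac{C}{d\log(12\ell C)}}\right\rfloor^d-\frac13 .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Gaussian sub-posteriors}\label{sec:gauss}

Consider the setting used for tuning in \cite[Section~4]{DCF}, with $f_c=\N(\bm a_c,\Lam_c)$ and $\Phi_c=-d/2$. Measure conflict by $\sigma^2:=C^{-1}\sum_c(\bm a_c-\tilde{\bm a})^\top\Lam_c^{-1}(\bm a_c-\tilde{\bm a})$, where $\tilde{\bm a}:=\Lam\sum_c\Lam_c^{-1}\bm a_c$. Appendix~\ref{app:examples} shows that
\begin{equation}\label{eq:gauss}
\frac1\alpha\ge e^{(C\sigma^2+(C-1)d)/2},\qquad
\theta\le3^{d/C}e^{(\sigma^2+d)/2},\qquad
\omega^{-1/C}=\beta_d^{\,1-1/C}e^{\sigma^2/2},
\end{equation}
where $\beta_d:=(2\pi d)^{d/2}/\kappa_d\ge(2-o(1))^{d/2}$ as $d\to\infty$. Cover Fusion thus removes the factor $C$ from the exponent. By Theorem~\ref{thm:lower}, no algorithm which is exact under Condition~\ref{cond} can avoid the remaining factor $e^{\sigma^2/2}$, or exponential growth in $d$, even when its input happens to be Gaussian.

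\subsection{Multimodal sub-posteriors and hierarchies}

By a \emph{rejection hierarchy} we mean the exact counterpart of Divide-and-Conquer Fusion. It is a binary tree with leaves $f_1,\dots,f_C$. Each internal vertex samples the normalised product of the leaves below it, by applying the sampler \eqref{eq:old} to fresh draws from its two children. The tree, and the matrices, valid lower bounds and time horizon at each vertex, may be chosen with full knowledge of the input. This covers the balanced-binary and progressive trees of \cite{DCF}.

\begin{proposition}\label{prop:tree}
For every power of two $C\ge2$ there are $C$ sub-posteriors on $\R$, with $|(\log f_c)''|$ bounded by an absolute constant, such that:
\begin{enumerate}[(a)]
\item Cover Fusion uses $O(C^2)$ draws and probes on average, including the set-up;
\item $f([0,1])\ge1/2$, but the normalised product of any set of between $C/3$ and $2C/3$ of the sub-posteriors gives $(-\infty,2C+1]$ mass at most $40Ce^{-\sqrt{2C}/3}$;
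\item every rejection hierarchy uses at least $e^{\sqrt{2C}/3}/(80C)$ draws on average.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:examples}.\end{proof}

Part (b) also describes the intermediate targets of the SMC version in \cite{DCF}, although we prove a cost bound only for the rejection version.

\section{Conclusion}\label{sec:conclusion}

Under the assumptions of the Fusion rejection sampler, the optimal number of draws for an exact sample is of order $C\omega^{-1/C}$ in each fixed dimension, and Cover Fusion attains it. The exponential growth in $C$ is therefore avoidable. Exponential dependence on dimension and on average conflict is not.

Our results concern orders of growth, and we have not implemented the method. We have not optimised the constant (the proof gives $K=1.2\times10^6$), and uniform grids are feasible only in low dimension. We also assume exact sub-posterior draws. It would be useful to replace the grids by adaptive envelopes, and to allow Markov chain output. Finally, the lower bounds apply to algorithms which are valid for every input satisfying Condition~\ref{cond}. Better scaling with dimension must come from a stronger global assumption, such as log-concavity.

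\appendix

\section{Proof of Proposition~\ref{prop:local}}\label{app:local}

The function $\psi$ satisfies $(r^{d-1}\psi')'=-r^{d-1}\psi$, $\psi(0)=1$ and $\psi'(0)=0$, and it is positive on $[0,j)$ \cite{Watson}. Put $\psi_c(\x):=\psi(\|\Gam_c^{1/2}\x\|)\mathbf 1_{E_c}(\x)$. This function is continuous and has integral $v_c$. In the coordinates $\z=\Gam_c^{1/2}\x$, the linear inequality
\begin{equation}\label{eq:sub}
\tfrac12\Tr(\Lam_c\nabla^2g)\ge\Phi_c\,g
\end{equation}
becomes $\Delta g+g\ge0$. Part (a) of the next lemma is a classical Sturm comparison.

\begin{lemma}\label{lem:mean}
\begin{enumerate}[(a)]
\item Let $k_c\ge0$ be a bounded function of $\x^\top\Gam_c\x$ which vanishes outside $E_c$ and has $\int k_c\psi_c\ge1$. Then $f_c(\y)\le\int k_c(\y-\x)f_c(\x)\,d\x$ for all $\y$.
\item The convolution of $\psi_c$ with a smooth compactly supported probability density satisfies \eqref{eq:sub}.
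\end{enumerate}
\end{lemma}

\begin{proof}
Work in the coordinates $\z$. For (a), let $\bar f(r)$ be the mean of $f_c$ over the sphere of radius $r$ about $\y$. The divergence theorem and \eqref{eq:sub} give $(r^{d-1}\bar f')'\ge-r^{d-1}\bar f$, and $\bar f'(0)=0$. The function $r^{d-1}(\bar f'\psi-\bar f\psi')$ vanishes at $0$, and on $(0,j)$ its derivative is
\[
\psi\,\big[(r^{d-1}\bar f')'+r^{d-1}\bar f\big]\ge0 .
\]
So $\bar f/\psi$ is non-decreasing, and $\bar f(r)\ge f_c(\y)\psi(r)$ on $[0,j]$. Integrating against $k_c$ proves (a).

For (b), Green's identity shows that the distribution $\Delta\psi_c+\psi_c$ equals $-\psi'(j)\ge0$ times surface measure on the sphere of radius $j$. Convolution with a probability density preserves non-negativity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Let $k_1,\dots,k_C$ be kernels as in Lemma~\ref{lem:mean}(a). If $\y\in Q$ and $k_c(\y-\x)>0$, then $\x\in Q+E_c$. By Tonelli's theorem,
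\begin{equation}\label{eq:kernels}
\int_Q\prod_cf_c\le\Big(\sup_{\x^{(1)},\dots,\x^{(C)}}\int\prod_ck_c(\y-\x^{(c)})\,d\y\Big)\prod_cf_c(Q+E_c).
\end{equation}

First take $k_c=\mathbf 1_{E_c}/v_c$. The lemma then also gives $f_c\le1/v_c$. The set $\bigcap_c(\x^{(c)}+E_c)$ lies in $\{\y:\sum_c(\y-\x^{(c)})^\top\Gam_c(\y-\x^{(c)})\le Cj^2\}$. Completing the square, it lies in a translate of $\{\y:\y^\top\Gam\y\le Cj^2\}$, which has volume $r_dC^{d/2}v$. So the supremum in \eqref{eq:kernels} is at most $r_dC^{d/2}Z_*$.

Next take $k_c=e^{-\Phi_cT}\N(\cdot\,|\,\bm0,T\Lam_c)\mathbf 1_{E_c}$. To check that $\int k_c\psi_c\ge1$, let $\bm Y$ be Brownian motion with covariance $\Lam_c$ started at $\bm0$, and let $g$ be a mollification of $\psi_c$. By Lemma~\ref{lem:mean}(b), $\frac{d}{dt}\E g(\bm Y_t)\ge\Phi_c\E g(\bm Y_t)$, so $\E g(\bm Y_T)\ge e^{\Phi_cT}g(\bm0)$. Letting $g\to\psi_c$ uniformly gives the claim. Completing the square gives
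\begin{equation}\label{eq:square}
e^{-T\sum_c\Phi_c}\prod_c\N(\y\,|\,\x^{(c)},T\Lam_c)=Z_T\,\rho_0\,\N(\y\,|\,\tilde\x,T\Lam).
\end{equation}
As $\rho_0\le1$, the supremum in \eqref{eq:kernels} is at most $Z_T$. This proves \eqref{eq:local}.

Finally, \eqref{eq:square} and time reversal of the bridges give
\[
\alpha_T=\frac1{Z_T}\int\prod_c\E\Big[f_c(\y+\bm Y_T)\,e^{-\int_0^T\phi_c(\y+\bm Y_t)\,dt}\Big]d\y,
\]
where $\bm Y$ has covariance $\Lam_c$ in the $c$th factor. By It\^o's formula, the expression inside the expectation is a local martingale in $T$. It is bounded on bounded time intervals, because $f_c\le1/v_c$ and $\phi_c\ge\Phi_c$. The expectation is therefore $f_c(\y)$, and $\alpha_T=Z/Z_T$.
\end{proof}

\section{Proof of Proposition~\ref{prop:cover}}\label{app:cover}

\begin{proof}
(a) We have $p_c=\underline q_c(R_c)/q_c(\R^d)=1/q_c(\R^d)$, so $f_c=p_cq_c$. By \eqref{eq:env}, $p_c\ge f_c(R_c)/2$. Given the first draw, the candidate cubes are nested and exhaust $\R^d$. Hence, for $t\in[0,1]$, the smallest one containing an independent draw has $f_c$-mass at most $t$ with probability at most $t$. It follows that $\Pr(f_c(R_c)\le t)\le t^2$. So $\E[1/f_c(R_c)]\le2$ and $\E[1/p_c]\le4$.

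From now on we condition on the set-up.

(b) A trial reaches Step~2 with a given cell $Q\in A$ with probability $p_1W(Q)/B$. For $Q\notin A$ the probability is
\[
\frac\gamma B\,p_1\mu(Q)\min\Big\{1,\frac{G(Q)}\gamma\Big\}=\frac{p_1W(Q)}B\min\Big\{\frac\gamma{G(Q)},1\Big\}.
\]
Step~2 then returns a point in $d\y\subset Q$ with probability $q(\y)\,d\y/W(Q)$.

(c) If $N$ is the number of flips of a $p$-coin up to the $n$th head, then for $s\in[0,1]$,
\begin{equation}\label{eq:negbin}
\E(1-s)^N=\Big(\frac{p(1-s)}{p(1-s)+s}\Big)^n\le(1+s/p)^{-n}.
\end{equation}
Regard all stages as generated independently, whether or not they are reached. Fix a cell $Q$ and a point $\y\in Q$, and put $x_c:=q_c(Q^+)/2>0$. Inequality \eqref{eq:local} is homogeneous in each $f_c$, so it also holds for the $q_c$. With \eqref{eq:env}, it gives
\[
G(Q)\le\frac{2\Zs\prod_{c\ge1}q_c(Q^+)}{3^{-d}q_1(Q^+)/2}=2^{C+1}3^d\Zs\prod_{c\ge2}x_c .
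\]
Let $H$ be the number of pooled draws in $Q^+$ at stage $n$. By Markov's inequality and \eqref{eq:negbin},
\[
\Pr(Q\notin A_n)\le2^{C-2}\,\E\,2^{-H}=2^{C-2}\prod_{c\ge2}\E\big(1-f_c(Q^+)/2\big)^{N_c}\le2^{C-2}\prod_{c\ge2}(1+x_c)^{-n}.
\]
Since $0\le1/h_n(\y)-1\le\mathbf 1\{Q\notin A_n\}G(Q)/\gamma_n$, we obtain
\[
\E\Big[\frac1{h_n(\y)}-1\Big]\le\frac1{16}\prod_{c\ge2}\frac{nx_c}{(1+x_c)^n}\le\frac1{16}\cdot\frac{nx_2}{(1+x_2)^n},
\]
where the last step uses $(1+x)^n\ge nx$. For $n$ a power of two, $n(1+x)^{-n}\le2\sum_{n/2<i\le n}(1+x)^{-i}$. Also $x\sum_{i\ge1}(1+x)^{-i}=1$. Summing over the stages therefore gives
\begin{equation}\label{eq:sup}
\E\Big[\sup_n\frac1{h_n(\y)}\Big]\le\frac98,\qquad\text{and hence}\qquad\E\Big[\sup_n\frac1{\av{h_n}}\Big]\le\frac98 .
\end{equation}
The second bound follows from the first because $1/\av{h_n}\le\int f/h_n$, by Jensen's inequality. This proves \eqref{eq:inverse} once we know that the algorithm halts.

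Let $I:=q(\R^d)=Z/\prod_cp_c\ge Z$. By (b), a trial for a cover $h$ succeeds with probability
\[
s(h):=p_1I\av h/B,\qquad\text{where }B\le\gamma+2I .
\]
The count $N_1$ is independent of $h_n$. By \eqref{eq:negbin}, given $h_n$, stage $n$ fails with probability at most
\[
\Big(1+\frac{s(h_n)}{p_1}\Big)^{-n}\le\frac{p_1}{n\,s(h_n)}\le\frac{\gamma_n/Z+2}{n\av{h_n}}=\frac{8(4\theta/n)^C+2/n}{\av{h_n}} .
\]
For $n\ge32\theta$, the mean of the right-hand side is at most $\frac98(\frac18+\frac1{16})<\frac14$. So the algorithm halts almost surely.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We keep the notation of Appendix~\ref{app:cover}. Define the \emph{load} of a procedure to be its number of draws from $f_1$, plus $1/(C-1)$ times its number of draws from the other sub-posteriors. Put
\[
\Pi:=\frac1{p_1}+\frac1{C-1}\sum_{c\ge2}\frac1{p_c}.
\]
By Proposition~\ref{prop:cover}(a), $\E\,\Pi\le8$.

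\begin{lemma}\label{lem:cost}
Given the set-up, Algorithm~\ref{alg:cover} has expected load at most $384\,\Pi\theta$, and its output satisfies
\[
\E\Big[\frac1{s(h)}\Big]\le\E\Big[\frac1{s(h)\av h}\Big]\le216\,\Pi\theta .
\]
\end{lemma}

\begin{proof}
Let $u_n$ be the probability that stage $n$ is reached, and let $n_0\le64\theta$ be the least power of two with $n_0\ge32\theta$. Each stage from $n_0$ onwards fails with probability less than $1/4$, so
\[
\sum_nnu_n\le2n_0+n_0\sum_{i\ge1}2^i4^{-i}\le192\,\theta .
\]
Stage $n$ uses $2N_c$ draws from $f_c$, and $\E N_c=n/p_c$. Its expected load is thus $2n\Pi$, which gives the first claim. Given $h_n$, stage $n$ succeeds with probability at most $ns(h_n)/p_1$. By independence of the stages and \eqref{eq:sup},
\[
\E\Big[\frac1{s(h)\av h}\Big]\le\sum_nu_n\frac n{p_1}\,\E\Big[\frac1{\av{h_n}}\Big]\le\frac{216\,\theta}{p_1}.\qedhere
\]
\end{proof}

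\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition at first on the set-up and on $h_0$.

(a) By \eqref{eq:race}, $\mathbb P$ has density proportional to $f\rho$, so $\mathbb F$ has density $f$. Since $h\le1$, we have $\rho\le1$. By \eqref{eq:inverse} and Jensen's inequality, $\E h(\y)\ge8/9$. Also $\av h(1+b)\le\av h+b\le1+b$. Hence the numerator of \eqref{eq:rho} is at least $\frac89/(1+b)$, and the denominator is at most $\frac98/(1+b)$. This gives $\rho\ge64/81$.

(b) By \eqref{eq:series}, each pass through Step~3 proposes $\y\sim\mathbb P$ and accepts it with probability $1/(2\rho(\y))\ge1/2$. The passes are independent, so the output has density $f$, and there are at most two passes on average.

By \eqref{eq:race}, the challenger wins a race with probability at least $\E\av h/2\ge4/9$, and the reference wins with probability at least $b/2$. As $\E M=1$, a pass uses at most $38$ flips of the $\rho(\y)$-coin on average. The expected total number of races is therefore at most
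\[
2\,\big(9/4+38\cdot2/b\big)\le157/b .
\]
Given $h$, the expected number of trials in a race is
\[
\frac{B+B_0}{p_1I(\av h+b)}\le\frac1{s(h)}+\frac1{s(h_0)} .
\]
By Lemma~\ref{lem:cost}, a race has expected load at most $600\,\Pi\theta+1/s(h_0)$, including the generation of its challenger. The races are independent and identically distributed. Whether a race is run depends only on earlier races and on independent auxiliary variables. By Wald's identity, Step~3 has expected load at most
\[
157\Big(\frac{600\,\Pi\theta}{\av{h_0}}+\frac1{s(h_0)\av{h_0}}\Big).
\]
Now average over $h_0$, using \eqref{eq:inverse} and Lemma~\ref{lem:cost}, and then over the set-up. The total load $U$ of Steps~2 and~3 satisfies
\begin{equation}\label{eq:load}
\E U\le8\big(384+157(675+216)\big)\theta<1.13\times10^6\,\theta .
\end{equation}
The number of draws is at most $3C+(C-1)U$, and $\theta\ge1$. This proves (b) with $K=1.2\times10^6$.

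(c) Each point lies in $Q^+$ for exactly $3^d$ cells $Q$, so $|A_n|\le3^d\sum_{c\ge2}N_c/(C-1)$. Apart from these cells, envelopes are needed only on the $3^d$ cells of $Q^+$ for each cell $Q$ chosen in a trial. They determine $G(Q)$, and so also the value of any retention function at the point returned by that trial. Thus at most $3^dU$ cells are used. On each, $\overline q$ and $\underline q_1$ together need at most $2\lceil\sqrt{dCL}\rceil^d$ probes. Each trial makes at most one further probe. The total is at most $3^{d+1}\lceil\sqrt{dCL}\rceil^dU$, and \eqref{eq:load} completes the proof.
\end{proof}

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:probes}}\label{app:lower}

Both proofs hide mass where the algorithm is unlikely to look. This is a standard device in lower bounds for sampling; see for instance \cite{Ma}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first show that
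\begin{equation}\label{eq:spike}
\int\prod_c\frac{\psi_c}{v_c}\ge Z_* .
\end{equation}
We have $\psi(r)=\prod_{i\ge1}(1-r^2/j_i^2)$, where $j=j_1<j_2<\cdots$ are the positive zeros of $J_\nu$ \cite[Section~15.41]{Watson}. If $s_c\ge0$ and $\sum_cs_c\le j^2$, then $\prod_c(1-s_c/j_i^2)\ge1-\sum_cs_c/j_i^2\ge0$ for every $i$. Taking $s_c=\x^\top\Gam_c\x$ gives $\prod_c\psi_c(\x)\ge\psi(\|\Gam^{1/2}\x\|)$ whenever $\x^\top\Gam\x\le j^2$. The integral of the right-hand side over this set is $v$, which proves \eqref{eq:spike}.

Fix an input and $t>0$. Let $g_c$ be a mollification of $\psi_c/v_c$, and put $Z_g:=\int\prod_cg_c$. For $\z\in\R^d$, let $S_{\z}$ be the union of the compact supports of the $g_c(\cdot-\z)$. Define a second input by
\[
q_c':=q_c+t\,q_c(\R^d)\,g_c(\cdot-\z),\qquad\text{so that}\qquad f_c'=\frac{f_c+t\,g_c(\cdot-\z)}{1+t}.
\]
Keep the same curvature bounds on cubes which miss $S_{\z}$. By Lemma~\ref{lem:mean}(b) and the linearity of \eqref{eq:sub}, this input satisfies Condition~\ref{cond} with the same $\Lam_c$ and $\Phi_c$. The product $\prod_c(f_c+tg_c(\cdot-\z))$ equals $\prod_cf_c$ outside $S_{\z}$, and its integral is at least $Z+t^CZ_g$. The new fusion density therefore satisfies
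\begin{equation}\label{eq:outside}
f'(\R^d\setminus S_{\z})\le(1+t^CZ_g/Z)^{-1}.
\end{equation}

Couple the runs on the two inputs by using the same internal randomness. Answer each draw in the second run, independently with probability $1/(1+t)$, by the corresponding draw of the first run, and otherwise by a draw from $g_c(\cdot-\z)$. Let $\mathcal G_{\z}$ be the event that no draw, probe, requested cube or output of the first run meets $S_{\z}$. That run is finite, so $\Pr(\mathcal G_{\z})\to1$ as $\|\z\|\to\infty$. On $\mathcal G_{\z}$, the runs coincide if all $N$ draws are shared. Hence
\[
\E\big[(1+t)^{-N}\mathbf 1_{\mathcal G_{\z}}\big]\le\Pr(\text{no output of the second run lies in }S_{\z}).
\]

In case (a), the right-hand side is at most the $k$th power of the bound in \eqref{eq:outside}. Let $\|\z\|\to\infty$, and then let $g_c\to\psi_c/v_c$ uniformly. By \eqref{eq:spike},
\begin{equation}\label{eq:pgf}
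\E(1+t)^{-N}\le(1+t^C/\omega)^{-k}\qquad\text{for all }t>0 .
\end{equation}
Jensen's inequality and $\log(1+t)\le t$ give $t\,\E N\ge k\log(1+t^C/\omega)$. Taking $t=e\,\omega^{1/C}$ proves (a).

In case (b), the same argument gives $\E(1+t)^{-N}\le\delta+(1+t^C/\omega)^{-1}$. For $t=(\omega/\delta)^{1/C}$ this is at most $2\delta$, and so $t\,\E N\ge\log\frac1{2\delta}$.
\end{proof}

For the remaining constructions, fix two smooth functions. The first, $\chi:\R\to[0,1]$, is supported in $(0,1)$ and equals $1$ on $[1/4,3/4]$. The second, $\tau:[0,\infty)\to[0,\infty)$, vanishes near $0$ and equals $(r-1)^2/2$ for $r\ge1$. Both have bounded second derivative, and $\int_0^\infty e^{-\tau}\le1+\sqrt{\pi/2}<2.3$.

\begin{proof}[Proof of Theorem~\ref{thm:probes}]
The input is $q_c(\x)=\exp\{-\sum_{i=1}^d\tau(\dist(x_i,[0,\ell]))\}$ for every $c$. Both $q_c(\R^d)$ and $q(\R^d)$ lie between $\ell^d$ and $(6\ell)^d$.

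Let $m:=\lfloor(C/(d\log(12\ell C)))^{1/2}\rfloor$, so that $1\le m\le C$. Split $[0,\ell)^d$ into $D:=(\ell m)^d$ cubes $S=\z+[0,1/m)^d$. For each such $S$, define an alternative input by
\[
q_c^S(\x):=q_c(\x)\exp\Big\{m^{-2}\prod_{i=1}^d\chi\big(m(x_i-z_i)\big)\Big\}\qquad\text{for every }c.
\]
The Hessians of all these log-densities are bounded by a constant $L\ge j^2$ depending only on $d$, and we let every reported bound equal $L$. Condition~\ref{cond} then holds with $\Phi_c=-dL/2$, and $E_c\subseteq[-1,1]^d$. For the original input, $Z\ge(6\ell)^{-dC}$, and taking $T=1$ gives $\Zs\le e^{CdL/2}$. So $\theta\le18^de^{dL/2}\ell^d$.

The product $\prod_cq_c^S$ has mass at least $(2m)^{-d}e^{C/m^2}\ge(6\ell)^d$ on $S$, and at most $(6\ell)^d$ elsewhere. On this alternative, an exact algorithm therefore outputs a point of $S$ with probability at least $1/2$.

Let $\bar N$ be the expected number of draws and probes on the original input. By averaging, there is an $S$ which contains a draw, a probe or the output of that run with probability at most $(\bar N+1)/D$. Since $q_c^S\ge q_c$ and $q_c^S(\R^d)\le(1+2/D)q_c(\R^d)$, we have $f_c^S\ge f_c/(1+2/D)$. So we can couple the two runs as in the previous proof, with each draw failing to be shared with probability at most $2/D$. It follows that
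\[
\frac12\le\frac{\bar N+1}D+\frac{2\bar N}D ,
\]
that is, $\bar N\ge D/6-1/3$.
\end{proof}

\section{Calculations for the examples}\label{app:examples}

\subsection{Gaussian sub-posteriors}

Put $Z_0:=\int\prod_c\N(\y\,|\,\bm0,\Lam_c)\,d\y=\det(2\pi\Lam)^{1/2}/\prod_c\det(2\pi\Lam_c)^{1/2}$. Then
\[
Z=e^{-C\sigma^2/2}Z_0,\qquad Z_T=e^{CTd/2}T^{-(C-1)d/2}Z_0\quad(T>0).
\]
The first bound in \eqref{eq:gauss} follows from $e^T/T\ge e$, and the second by taking $T=1$. As $\Gam_c=d\Lam_c^{-1}$, we have $v_c=\det(2\pi\Lam_c)^{1/2}/\beta_d$ and $v=\det(2\pi\Lam)^{1/2}/\beta_d$. So $Z_*=\beta_d^{C-1}Z_0$, which gives the formula for $\omega$. Finally, $(r^{\nu+1}J_{\nu+1})'=r^{\nu+1}J_\nu$ gives $\kappa_d=(2\pi j)^{d/2}J_{d/2}(j)$. Since $|J_{d/2}|\le1$ and $j/d\to1/2$ \cite{Watson}, we obtain $\beta_d\ge(d/j)^{d/2}=(2-o(1))^{d/2}$.

\subsection{Proof of Proposition~\ref{prop:tree}}

\begin{proof}
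We use the classical discrepancy bound for Hadamard matrices (see \cite{Spencer}). Take a $C\times C$ Hadamard matrix whose first column consists of ones. List its other columns and their negatives as $(\varepsilon_{c,i})_{c\le C}$ for $i=1,\dots,2C-2$. Each of these vectors sums to zero. Define
\[
\log q_c(x):=-\tau\big(\dist(x,[0,4C])\big)+\frac{\log(16C)}C\,\chi(x)+\sum_{i=1}^{2C-2}\varepsilon_{c,i}\,\chi(x-2C-i).
\]
The bumps have disjoint supports and heights at most $2$ in absolute value. So $|(\log q_c)''|\le L$ for an absolute constant $L\ge\pi^2/4$.

(a) Take $\Lam_c=1$ and $\Phi_c=-L/2$. We have $q_c(\R)\le8e^2C$ and $q(\R)\ge1$, so $Z\ge(8e^2C)^{-C}$. Also $\Zs\le e^{CL/2}$, and hence $\theta=O(C)$. Each $R_c$ contains $O(C)$ cells on average. The claim follows from Theorem~\ref{thm:main} and Remark~\ref{rem:setup}.

(b) The signed bumps cancel in $q$. So $q([0,1])\ge8C$, while the remaining mass is at most $4C+4.6\le8C$. Thus $f([0,1])\ge1/2$.

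Let $\mathcal S\subset\{1,\dots,C\}$ satisfy $C/3\le|\mathcal S|\le2C/3$. Sum each of the $C-1$ non-constant columns over $\mathcal S$. By orthogonality, the squares of these sums add up to $C|\mathcal S|-|\mathcal S|^2\ge2C^2/9$. So $\sum_{c\in\mathcal S}\varepsilon_{c,i}\ge\sqrt{2C}/3$ for some $i$, and $\prod_{c\in\mathcal S}q_c$ has total mass at least $e^{\sqrt{2C}/3}/2$. Its mass on $(-\infty,2C+1]$ is at most $2.3+16C+2C\le20C$. This proves (b).

(c) For a vertex $u$, let $\mathcal S_u$ be its set of leaves and $f_u$ its density. Let $\Lam_u$ and $\Phi_u$ be the parameters used for $f_u$ by its parent $w$, and let $E_u$ be the corresponding interval. At $x=-1$ we have $(\log f_u)'=0$ and $(\log f_u)''=-|\mathcal S_u|$. Validity of $\Phi_u$ therefore forces $-2\Phi_u/\Lam_u\ge1$. As $j=\pi/2$ when $d=1$, we get $E_u\subseteq[-2,2]$.

Let $\alpha_w$ be the acceptance probability at $w$. Proposition~\ref{prop:local}, applied to the two children of $w$, gives
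\[
\alpha_wf_w\big((-\infty,x]\big)\le f_u\big((-\infty,x+2]\big)\qquad\text{for all }x\in\R .
\]
Descend from the root, always to a child with the most leaves, and stop at the first vertex $u_*$ with at most $2C/3$ leaves. It has at least $C/3$ leaves and at most $C-1$ strict ancestors. Apply the last inequality along this path, starting from $x=1$, and use (b). With the product taken over the strict ancestors of $u_*$, we obtain
\[
\frac12\prod_w\alpha_w\le f_{u_*}\big((-\infty,2C+1]\big)\le40Ce^{-\sqrt{2C}/3}.
\]
By Wald's identity, one output at the root uses on average $\prod_w\alpha_w^{-1}$ samples from $f_{u_*}$. Each of these needs at least one sub-posterior draw.
\end{proof}

\end{document}
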